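# Guaranteed Tracking of Nearly Feasible Plans without a Model or a Matching Condition: Quasi-Analytic Systems and Systems Satisfying a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-based learning control guarantees exponential tracking during learning when the model error is matched. This paper treats control-affine systems whose drift and input matrix are both unknown, apart from bounds on their size, smoothness and conditioning. Suppose that the linearization along the plan is uniformly analytic, or quasi-analytic, in time, and that bounded inputs can stabilize it with overshoot $R_0$ and rate $\lambda$. We construct a causal controller that uses no model and attains overshoot $R_0+\varepsilon$ at any rate below $\lambda$. Measurement noise and infeasibility of the plan enter with finite gain. The initial error, noise and infeasibility must be small, and the constants do not depend on the state dimension. For analytic systems on a compact region, the result extends to large initial errors whenever the known-model bound is attainable. Among Denjoy–Carleman classes, quasi-analyticity is also necessary: every other class contains a family of systems with strong control contraction metrics that no deterministic controller can keep near a feasible plan. With finitely many derivatives, a uniform rank condition gives a local guarantee at every rate.

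**Index Terms:** Robust control; unmatched uncertainty; machine learning for control; contraction metrics.

## I. Introduction

An autonomous system that plans with a learned model must execute its plans while that model is still wrong. Zhao et al. [1] showed that, given enough control authority, it can do so with the guarantee

$$\|x(t)-x^\star(t)\|\le \sqrt{\alpha_2/\alpha_1}\,\|x(0)-x^\star(0)\|\,e^{-\lambda t}.\tag{1}$$

The constants come from a control contraction metric (CCM) and do not depend on the learned model. The input matrix is assumed known, and the model error is assumed *matched*, meaning that it lies in the range of that matrix. Unmatched uncertainty is the first open direction listed in [1].

Matching keeps the plan feasible for the true system, and it keeps the nominal CCM valid. Some degree of feasibility is clearly needed. This paper asks whether (1) survives when the controller has neither a valid model nor a valid metric.

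### A. Related Work

*Contraction-based control* [2] treats unmatched errors as bounded disturbances, which gives a tube [3], or through a known parametric family of models and metrics, which gives asymptotic convergence [4]. The nonparametric adaptive theory of [5] assumes matching.

*Model-free nonlinear control* provides transient guarantees for systems with known structure. Examples are minimum-phase normal forms [6] and pure-feedback systems [7].

*Online learning methods* pay for missing knowledge in the transient. The bound in [8] is exponential in the number of destabilizing candidate controllers, and the recent supervisory scheme [9] uses a finite family of linear models. In discrete time, a cost exponential in the dimension is unavoidable [10], and unknown time variation creates further obstructions [11].

*Fast probing* is the closest earlier idea. Miller [12], [13] alternates short estimation and control phases, and recovers near-optimal performance for compact sets of linear plants. Ornik et al. [14] use short test inputs to estimate a nonlinear vector field at the current state. Sussmann [15] showed that a single input can distinguish analytic systems. We use all three ideas.

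*Statement of Contributions:* Assume known bounds on the system, and small noise and infeasibility.

1. If the linearization along the plan is quasi-analytic and stabilizable, a controller without a model recovers its overshoot and rate to any accuracy, for small initial errors (Theorem 1). This includes the constants in (1) for an unknown CCM with known bounds.
2. For analytic systems on a compact region, the same holds from every initial state for which the known-model bound is attainable with bounded inputs (Theorem 2).
3. Finite smoothness and a uniform rank condition give a local guarantee at every rate (Theorem 3).
4. In every Denjoy–Carleman class that is not quasi-analytic, existence of a strong CCM does not suffice for any deterministic guarantee of this kind (Theorem 4).

No normal form, control direction, parametrization or candidate controller is assumed. To our knowledge, recovery of known-model transients has not been shown in this generality. These results do not contain the theorem of [1], which allows merely Lipschitz matched errors.

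*Notations.* Norms are Euclidean or induced. The pseudoinverse of $B$ is $B^\dagger$, its columns are $b_i$, and $\mathbf 1_i$ is the $i$th coordinate vector. We write $\langle X\rangle=X+X^\top$, and $\partial_vM$ for the derivative of $M$ along $v$. Except in Theorem 2, constants $C$ and $O(\cdot)$ are independent of the state dimension $n$.

## II. Preliminaries and Problem Setting

Consider

$$\dot x=f(x)+B(x)u,\qquad y=x+w,\tag{2}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w$ is continuous measurement noise. The maps $f$, $B$ and the noise are unknown. A *plan* is a $C^1$ curve $x^\star:[0,\infty)\to\mathbb R^n$. The true and measured errors are $\xi=x-x^\star$ and $\hat\xi=y-x^\star$.

**Assumption 1.** A constant $L\ge1$ is known such that $\|\dot x^\star\|\le L$. Within distance $1/L$ of the plan, $f$ and $B$ are $C^2$, they and their first two derivatives are bounded by $L$, and $B$ has full column rank with $\|B^\dagger\|\le L$.

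Assumption 1 is in force throughout. Put $\bar u=8L^2+6$.

### A. Infeasibility of the Plan

Along the plan define

$$B_\star=B(x^\star),\qquad \Pi=B_\star B_\star^\dagger,\qquad u^\star=B_\star^\dagger(\dot x^\star-f(x^\star)),$$

$$d^\perp=f(x^\star)+B_\star u^\star-\dot x^\star=(I-\Pi)(f(x^\star)-\dot x^\star).$$

If the plan comes from a learned model, $d^\perp$ is the unmatched part of the model error along it. In the setting of [1], $d^\perp=0$. We measure noise and infeasibility together by

$$\nu(t)=\|w(t)\|+\max_{\max(0,t-1)\le s\le t}\Big\|\int_s^t d^\perp\Big\|.$$

The next lemma shows that no controller with bounded inputs can avoid the second term.

**Lemma 1.** Every trajectory $x^\circ$ of (2) with input bounded by $\bar u$ satisfies $\|\int_s^t d^\perp\|\le C\max_{[s,t]}\|x^\circ-x^\star\|$ for $0\le t-s\le1$, where $C$ depends only on $L$.

*Proof.* Let $\xi^\circ=x^\circ-x^\star$. Since $\|d^\perp\|\le2L$, we may assume $\|\xi^\circ\|<1/L$ on $[s,t]$. From $(I-\Pi)B_\star=0$ we get $(I-\Pi)\dot\xi^\circ=d^\perp+O(\|\xi^\circ\|)$. Integrate by parts, using that $\dot\Pi$ is bounded. ∎

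### B. Known-Model Performance and CCMs

Let $A_\star(t)$ be the Jacobian of $f(\cdot)+B(\cdot)u^\star(t)$ at $x^\star(t)$.

**Assumption 2.** Constants $R_0\ge1$ and $\lambda,L_v>0$ are known with the following property. For every $t_0\ge0$ and unit vector $z(t_0)$, some input with $\|v\|\le L_v$ makes the solution of $\dot z=A_\star z+B_\star v$ satisfy $\|z(t)\|\le R_0e^{-\lambda(t-t_0)}$ for $t\ge t_0$.

*Remark 1.* The input $v$ may depend on the true system and on the whole future plan. For a feasible plan, the assumption is necessary for attaining $(R_0,\lambda)$ from all small errors $\xi(t_0)$ with $\|u-u^\star\|\le L_v\|\xi(t_0)\|$. This follows by dividing by $\|\xi(t_0)\|$ and taking a weak-$*$ limit of the inputs.

A *strong CCM* with rate $\lambda_0$ [2] is a symmetric matrix function with $\alpha_1I\le M(x)\le\alpha_2I$, $\alpha_1>0$, such that

$$B^\top Mz=0\ \Rightarrow\ z^\top\big(\langle M\tfrac{\partial f}{\partial x}\rangle+\partial_fM+2\lambda_0M\big)z\le0,\qquad \langle M\tfrac{\partial b_i}{\partial x}\rangle+\partial_{b_i}M=0.\tag{3}$$

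**Lemma 2.** Suppose (2) has a strong CCM with bounded derivative near the plan, and let $0<\lambda<\lambda_0$. If $\sup\|d^\perp\|$ is small enough, Assumption 2 holds with $R_0=\sqrt{\alpha_2/\alpha_1}$ and some $L_v$ determined by the bounds.

*Proof.* Along the plan let $Q=\langle MA_\star\rangle+\partial_{f+Bu^\star}M+2\lambda_0M$. It is bounded and, by (3), nonpositive on $\ker B^\top M$. The vector $z-B(B^\top MB)^{-1}B^\top Mz$ lies in this kernel. With $V=z^\top Mz$ and $\kappa$ large, it follows that

$$z^\top Qz\le C\|z\|\,\|B^\top Mz\|\le(\lambda_0-\lambda)V+2\kappa\|B^\top Mz\|^2 .$$

The input $v=-\kappa B^\top Mz$ gives $\dot V\le-(\lambda_0+\lambda)V+C\|d^\perp\|V\le-2\lambda V$. ∎

### C. Regularity along the Plan

Let $(N_k)_{k\ge0}$ be a known log-convex sequence with $1=N_0\le N_1$. It is called *quasi-analytic* if

$$\sum_{k\ge0}\frac{N_k}{(k+1)N_{k+1}}=\infty .$$

**Assumption 3.** For all $t,k\ge0$, the derivatives $A_\star^{(k)}(t)$ and $B_\star^{(k)}(t)$ have norm at most $L^{k+1}k!\,N_k$.

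The analytic case is $N_k\equiv1$. It holds, for large enough $L$, when $f$, $B$ and $x^\star$ extend to bounded holomorphic maps on complex neighborhoods of uniform width.

**Lemma 3** (Denjoy–Carleman, [16, Sec. 1.3]). Consider smooth functions $g$ on an interval with $|g^{(k)}|\le C^{k+1}k!\,N_k$ for some $C$ and all $k$. If $(N_k)$ is quasi-analytic, such a function vanishes identically whenever its Taylor series at one point is zero. Otherwise, there is a nonzero, nonnegative such function on $\mathbb R$ supported in any prescribed interval.

The following condition of Silverman and Meadows [17] is an alternative to Assumptions 2 and 3.

**Assumption 4.** For a known $r\ge1$, the matrices $A_\star,B_\star$ and their first $r$ derivatives are bounded by $L$. With $G_0=B_\star$ and $G_{j+1}=\dot G_j-A_\star G_j$, the matrix $[G_0\ \cdots\ G_{r-1}]$ has a right inverse of norm at most $L$ at every time.

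### D. Problem Setting

The controller receives the constants in the assumptions, the past of $y$ and $x^\star$, and a number $\rho_0>0$ with $\rho_0\ge\|\hat\xi(0)\|$. Put $\nu_\mu(t)=\sup_{0\le s\le t}e^{-\mu(t-s)}\nu(s)$.

We say that the controller *guarantees $(R,\mu)$* if there are $\Gamma,\bar\rho>0$, common to all admissible systems and plans, with the following property. Whenever $\rho_0\le\bar\rho$ and $\sup\nu\le\bar\rho$, the closed-loop solution exists for all time, $\|u\|\le\bar u$, and

$$\|x(t)-x^\star(t)\|\le R\rho_0e^{-\mu t}+\Gamma\,\nu_\mu(t)\qquad\text{for all }t\ge0.\tag{4}$$

The function $\nu$ is not known to the controller. For a feasible plan, exact measurements and $\xi(0)\ne0$, the choice $\rho_0=\|\xi(0)\|$ gives a bound of the form (1).

## III. Probing-Based Tracking Control under Unknown Dynamics

The controller works in blocks, each with a scale $\rho$. An inner loop makes $\hat\xi/\rho$ follow a linear system. A short probe estimates the response of that system, and a supervisor updates $\rho$.

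### A. Inner Loop

The inner loop accepts a command $a(t)\in\mathbb R^m$. Fix a small $\delta>0$, put $T=\delta^2\rho$, and divide the block into intervals of length $\delta$. On each interval, perform two steps.

1. Apply $u=0,\mathbf 1_1,\dots,\mathbf 1_m$ for time $T$ each, and let $Y_0,\dots,Y_m$ be the increments of $y$. Form $\hat B$ with columns $(Y_i-Y_0)/T$, and set $S=\hat B^\dagger$.
2. From the end $\tau'$ of step 1, apply the projection of $-\hat\chi/T$ onto the ball of radius $\bar u$, where
$$\hat\chi(t)=S\big(\hat\xi(t)-\hat\xi(\tau')\big)-\rho\int_{\tau'}^ta .$$

For a block starting at $t_0$, define

$$\dot z=Az+B_\star a,\qquad z(t_0)=\xi(t_0)/\rho,\qquad A=(I-\Pi)A_\star .\tag{5}$$

This is the linearization after the change of input $a=v+Fz$, where $F=B_\star^\dagger A_\star$.

**Lemma 4.** Fix $R,\Delta,\bar a>0$. There are $\delta_0,C$, depending only on these numbers and on $L,m$, such that the following holds for $0<\rho\le\delta\le\delta_0$. If $\|a\|\le\bar a$, $\|\hat\xi\|\le R\rho$ and $\nu\le\delta^3\rho$ on $[t_0,t_1]$, with $t_1\le t_0+\Delta$, then $\|\hat\xi/\rho-z\|\le C\delta$ on $[t_0,t_1]$.

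*Proof.* We have $\|\xi\|\le(R+1)\rho$ and $\nu\le\delta T$. Consider one interval, starting at $\tau$. During step 1 the state moves by $O(T)$, so

$$\hat B=B(x(\tau))+O(T+\delta).$$

Throughout the interval, $B(x(t))$ and $B_\star(t)$ are within $O(\delta)$ of $B(x(\tau))$. For small $\delta$ we therefore have

$$S=B_\star^\dagger+O(\delta),\qquad\|S\|\le2L,\qquad\|SB(x)-I\|\le\tfrac12 .$$

Define $\chi$ as $\hat\chi$, with $\xi$ in place of $\hat\xi$. For small $\delta$, $\|\hat\chi-\chi\|\le T$ and $\rho\bar a\le\frac12$. While the projection is inactive,

$$\big\|\dot\chi+SB(x)\chi/T\big\|\le4L^2+2 .$$

Since $\chi(\tau')=0$, this gives $\|\chi\|\le(8L^2+4)T$ and $\|\hat\chi\|/T<\bar u$. The projection thus stays inactive.

Write $\dot\xi=q+B(x)(u-u^\star)$, where

$$q=f(x)+B(x)u^\star-\dot x^\star=d^\perp+A_\star\xi+O(\rho^2).$$

Let $P=B(x)(SB(x))^{-1}$. Since $(I-PS)B(x)=0$ and $S\dot\xi=\dot\chi+\rho a$,

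$$\dot\xi=(I-PS)q+P\dot\chi+\rho Pa .$$

Here $P=B_\star+O(\delta)$, $PS=\Pi+O(\delta)$ and $\dot P=O(1)$. Integration by parts gives $\int_{\tau'}^tP\dot\chi=O(T)$ and $\int_{\tau'}^t(I-PS)d^\perp=O(\delta^3\rho)$. Step 1 contributes $O(T)$. Hence, for every $t$ in the interval,

$$\xi(t)-\xi(\tau)=\int_\tau^t(A\xi+\rho B_\star a)+O(\delta^2\rho).$$

Summing over at most $\Delta/\delta+1$ intervals leaves a remainder $O(\delta\rho)$. Gronwall's inequality and $\|w\|\le\delta^3\rho$ complete the proof. ∎

### B. Supervision of the Scale

When discussing a single block, we measure time from its start.

**Definition 1.** Let $R>1$ and $\mu>0$. An *$(R,\mu)$-rule* consists of $\Delta,\bar a,\eta>0$ and a causal map from finitely many samples of a signal $\hat z$ to a command with $\|a\|\le\bar a$. It must satisfy the following for every admissible system (5) and every $t\le\Delta$. If $\|\hat z(0)\|\le1$ and $\|\hat z-z\|\le\eta$ on $[0,t]$, then

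$$\|\hat z(t)\|<Re^{-\mu t},\qquad\text{and}\qquad\|\hat z(\Delta)\|\le e^{-\mu\Delta}\ \text{ if }t=\Delta.\tag{6}$$

**Lemma 5.** An $(R,\mu)$-rule yields a controller that guarantees $(R,\mu)$. The constants $\Gamma,\bar\rho$ depend only on $L,m,R,\mu,\Delta,\bar a,\eta$.

*Proof.* Choose $\delta\le\min(\delta_0,1)$ with $C\delta\le\eta$ in Lemma 4 and $(R+1)\delta<1/L$. Set $\Gamma_0=Re^{\mu\Delta}\delta^{-3}$ and $\bar\rho=\delta/\Gamma_0$.

Block $k$ starts at $t_k$, with $t_0=0$. It runs the inner loop at scale $\rho_k$ and feeds $\hat z=\hat\xi/\rho_k$ to the rule. It *fails* and ends at the first violation of (6), in which case $\rho_{k+1}=R\rho_k$. Otherwise it ends after time $\Delta$, and $\rho_{k+1}=e^{-\mu\Delta}\rho_k$. By continuity, each block starts with $\|\hat z\|\le1$, has positive length, and satisfies

$$\|\hat\xi(t)\|\le R\rho_ke^{-\mu(t-t_k)}.\tag{7}$$

We claim that

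$$\rho_k\le\max\{\rho_0e^{-\mu t_k},\ \Gamma_0\nu_\mu(t_k)\}.\tag{8}$$

This holds for $k=0$. Suppose it holds for $k$. Then $\rho_k\le\delta$, and (7) keeps the state within distance $1/L$ of the plan.

Since $e^{\mu t}\nu_\mu(t)$ is nondecreasing, a successful block preserves (8). If $\nu\le\delta^3\rho_k$ throughout the block, Lemma 4 and Definition 1 exclude failure. A failure therefore implies $\nu_\mu(t_{k+1})\ge e^{-\mu\Delta}\delta^3\rho_k$, which also gives (8) for $k+1$.

The sequence $e^{\mu t_k}\rho_k$ is nondecreasing, grows by a factor of at least $R$ at each failure, and is at most $\delta e^{\mu t_k}$. Hence only finitely many blocks start in any bounded interval, and the solution is global. Finally, (7) and (8) give (4) with $\Gamma=R\Gamma_0+1$. ∎

### C. Response Estimation with Error Bounds

Let $\Phi$ be the transition matrix of $A$. The solution of (5) is

$$z(t)=\zeta(t)+\int_0^tK(t,s)a(s)\,ds,\qquad\zeta(t)=\Phi(t,0)z(0),\quad K(t,s)=\Phi(t,s)B_\star(s).\tag{9}$$

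We estimate $\zeta$ and $K$, which requires no controllability.

Fix $r\ge1$. Divide $[0,1]$ into $2mr+1$ equal intervals, alternately *gaps* and *pulses*, starting with a gap. Let $p=0$ on the gaps. On each pulse let $p$ equal one of $\mathbf 1_1,\dots,\mathbf 1_m$, using each $r$ times. Choose $r+1$ sample points $\tau_i$ in each gap. The *probe* of length $h\le1$ applies $a(t)=p(t/h)$ and records $\hat z(h\tau_i)$.

**Lemma 6.** Suppose $A_\star,B_\star$ have $r$ bounded derivatives, $\|z(0)\|\le2$, and $\|\hat z-z\|\le h^{r+1}$ on $[0,h]$. Then fixed linear combinations of the samples give $\zeta^{(j)}(0)$ for $j\le r$, and $\partial_t^j\partial_s^lK(0,0)$ for $j+l<r$, with error at most $Ch$. The constant depends only on $L,m,r$ and the derivative bounds.

*Proof.* First let $\zeta^0(\tau)$ be a scalar polynomial of degree at most $r$. Let $K^0(\tau,\sigma)$ be a row of $m$ polynomials of total degree below $r$. We show that the samples of

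$$\zeta^0(\tau)+\int_0^\tau K^0(\tau,\sigma)p(\sigma)\,d\sigma$$

determine $(\zeta^0,K^0)$.

On each gap this expression is a polynomial of degree at most $r$. If all samples vanish, all these polynomials vanish identically. The first gap gives $\zeta^0=0$. Differences between consecutive gaps show that, for every $\tau$, the entry $K_i^0(\tau,\cdot)$ integrates to zero over each pulse of channel $i$. It has $r$ distinct zeros and is therefore zero.

The sampling map thus has a linear left inverse that depends only on $m$ and $r$. The same scalar coefficients apply to vector-valued polynomials. Now

$$z(h\tau)=\zeta(h\tau)+\int_0^\tau hK(h\tau,h\sigma)p(\sigma)\,d\sigma .$$

Replacing $\zeta$ and $K$ by their Taylor polynomials of degrees $r$ and $r-1$ changes each sample by $O(h^{r+1})$. The left inverse therefore returns $h^j\zeta^{(j)}(0)/j!$ and $h^{j+l+1}\partial_t^j\partial_s^lK(0,0)/(j!\,l!)$ with error $O(h^{r+1})$. Divide by the powers of $h$. ∎

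**Lemma 7.** Let Assumption 3 hold with $(N_k)$ quasi-analytic, and fix $\Delta\ge1$ and $\gamma>0$. There are $r$ and $h_0$, depending only on $L,m,(N_k),\Delta,\gamma$, with the following property. If $h\le h_0$, $\|z(0)\|\le2$ and $\|\hat z-z\|\le h^{r+1}$ on $[0,h]$, the probe determines continuous $\hat\zeta,\hat K$ with $\|\hat\zeta-\zeta\|\le\gamma$ on $[0,\Delta]$ and $\|\hat K-K\|\le\gamma$ on $[0,\Delta]^2$.

*Proof.* We first show that

$$\|\partial_t^j\partial_s^lK\|\le C_1^{\,j+l+1}j!\,l!\,N_jN_l\quad\text{on }[0,\Delta]^2,\tag{10}$$

and likewise for $\zeta$, regarded as constant in $s$.

Fix $t_1\in[0,\Delta]$ and $k\ge1$, and put $q=N_k^{1/k}\ge1$. Log-convexity gives $N_j\le q^j$ for $j\le k$. Replace $A_\star,B_\star$ by their Taylor polynomials of degree $k$ at $t_1$. For small $c=c(L)$, these are bounded by $2L$ on the complex disc of radius $c/q$ about $t_1$, and the second differs from $B_\star(t_1)$ by at most $2L^2c$.

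On this disc, the resulting $(B^\top B)^{-1}$, $A$, $\Phi(\cdot,t_1)$ and $\Phi(t_1,\cdot)$ are holomorphic and bounded in terms of $L$. Their first $k$ derivatives at $t_1$ are unchanged by the replacement. Cauchy's estimate bounds the $k$th derivatives of $\Phi(\cdot,0)$ and $\Phi(0,\cdot)B_\star(\cdot)$ at $t_1$ by $Cc^{-k}k!\,N_k$. Since $K(t,s)=\Phi(t,0)\,\Phi(0,s)B_\star(s)$, (10) follows.

Let $\mathcal G$ be the set of scalar functions satisfying (10). It is compact in $C^\infty([0,\Delta]^2)$. If $g\in\mathcal G$ has zero Taylor series at $(0,0)$, Lemma 3 gives first $\partial_s^lg(\cdot,0)=0$ for every $l$, and then $g=0$. By compactness there is $r$ such that, for $g\in\mathcal G$,

$$\max_{j+l<r}|\partial_t^j\partial_s^lg(0,0)|\le1/r\quad\Rightarrow\quad\sup|g|\le\gamma/2 .\tag{11}$$

Choose $h_0$ so that the error in Lemma 6 is at most $1/r$. Select any $\hat\zeta,\hat K$ satisfying (10) whose derivatives of order below $r$ at the origin are within $1/r$ of the estimates. The true pair is one choice. Apply (11) to $v_1^\top(\hat K-K)v_2/2$ and $v_1^\top(\hat\zeta-\zeta)/2$ for all unit vectors $v_1,v_2$. ∎

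### D. Guaranteed Trajectory Tracking

We can now prove the main result.

**Theorem 1.** Let Assumptions 1–3 hold with $(N_k)$ quasi-analytic. For every $\varepsilon>0$ and $\mu\in(0,\lambda)$, a deterministic causal controller guarantees $(R_0+\varepsilon,\mu)$. The constants $\Gamma,\bar\rho$ depend only on $L,L_v,R_0,\lambda,(N_k),m,\varepsilon,\mu$.

*Proof.* By Lemma 5 it suffices to construct a rule. Choose $\Delta\ge1$ with $2R_0e^{-\lambda\Delta}\le e^{-\mu\Delta}$, and set

$$\beta=\tfrac18\min(\varepsilon,1)e^{-\mu\Delta},\qquad\bar a=2(L_v+L^2R_0),\qquad\gamma=\frac{\beta}{1+\Delta\bar a}.$$

Take $r,h_0$ from Lemma 7, a number $h\le h_0$ to be fixed below, and $\eta=h^{r+1}$.

The rule applies the probe and computes $\hat\zeta,\hat K$. It then selects a command with $\|a\|\le\bar a$ that agrees with the probe on $[0,h]$ and satisfies

$$\Big\|\hat\zeta(t)+\int_0^t\hat K(t,s)a(s)\,ds\Big\|\le R_0e^{-\lambda t}+2\beta\quad\text{on }[0,\Delta].\tag{12}$$

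If either selection is impossible, it continues with $a=0$.

Under the hypotheses of Definition 1, $\|z(0)\|\le1+\eta\le2$. Assumption 2 and the substitution $a=v+Fz$ give a command bounded by $\bar a$ whose response is at most $(1+\eta)R_0e^{-\lambda t}$. Replacing its initial part by the probe changes the response by $O(h)$. Fix $h$ so small that $\eta<\beta$ and the modified response is at most $R_0e^{-\lambda t}+\beta$. This also bounds $z$ during the probe.

By Lemma 7, predicted and true responses differ by at most $\beta$ for every command bounded by $\bar a$. Thus (12) is feasible, and every solution of it gives $\|z(t)\|\le R_0e^{-\lambda t}+3\beta$. Hence $\|\hat z(t)\|<R_0e^{-\lambda t}+4\beta$. The choices of $\beta$ and $\Delta$ now give (6) with $R=R_0+\varepsilon$. ∎

*Remark 2.* With Lemma 2, Theorem 1 recovers the constants of (1) to any accuracy without knowing $M$. With exact measurements, Lemma 1 bounds the last term of (4) by a constant times $\sup_{s\le t}e^{-\mu(t-s)}\|x^\circ(s)-x^\star(s)\|$, for every trajectory $x^\circ$ with input bounded by $\bar u$. That term is therefore within a constant factor of what a controller that knows the model can achieve.

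For analytic systems the initial error need not be small.

**Theorem 2.** In addition to the hypotheses of Theorem 1, let $\mathcal X$ be a known compact set containing the plan. Suppose $f,B$ extend holomorphically, with bound $L$, to the complex $2/L$-neighborhood of $\mathcal X$. For every $\rho_0>0$ there are $\bar\nu>0$ and a controller, which receives the plan in advance, with the following property.

Suppose $\sup\nu\le\bar\nu$, and some input bounded by $\bar u$ keeps the trajectory from $x(0)$ in $\mathcal X$ with $\|\xi(t)\|\le R_0\rho_0e^{-\lambda t}$ for all $t$. Then the closed loop satisfies $\|u\|\le\bar u$ and (4) with $R=R_0+\varepsilon$. Here $\bar\nu$ may also depend on $n$, $\mathcal X$ and $\rho_0$.

*Proof.* Choose $t_1>0$ with $2R_0e^{-\lambda t_1}\le e^{-\mu t_1}$ and $\rho_1:=\rho_0e^{-\mu t_1}\le\bar\rho$. Put $\beta=\frac18\min(\varepsilon\rho_1,\rho_1,1/L)$. Let $\mathcal P$ be the set of pairs $(f,B)$ with the stated extension. It is compact by Montel's theorem.

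Set $X_0=f$ and $X_i=f+b_i$. For a word $\mathbf i=i_1\cdots i_k$, let $c_{\mathbf i}=X_{i_1}\cdots X_{i_k}\,\mathrm{id}$ be the iterated Lie derivative of the identity map. Each $c_{\mathbf i}$ and its derivatives are bounded within distance $1/L$ of $\mathcal X$, uniformly over $\mathcal P$.

*Step 1: measuring the coefficients.* For every $\ell$ and small $\gamma$, some experiment of duration at most $\gamma$ returns all $c_{\mathbf i}$ with $|\mathbf i|\le\ell$ at its starting state, with error at most $\gamma$, if the noise is small enough.

For $\ell=0$, read $y$. To pass to $\ell+1$, treat $i=0,\dots,m$ in turn. Run the level-$\ell$ experiment with accuracy $h^2$, follow $X_i$ for time $h$, and run it again. The difference quotients equal $X_ic_{\mathbf i}$ at the starting state up to $O(h)$. Take $h$ small.

*Step 2: the coefficients determine the response.* There is $\ell$ with the following property. Take two systems in $\mathcal P$, with initial states in $\mathcal X$, whose coefficients of length at most $\ell$ differ by at most $2/\ell$. If an input bounded by $\bar u$ keeps the first in $\mathcal X$ on $[0,t_1]$, then the second stays within $\beta$ of it.

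Suppose not. Stop each counterexample when the distance first reaches $\beta$, and pass to a limit, weak-$*$ in the inputs. Because the dynamics are affine in $u$, we obtain two systems with identical coefficients whose trajectories separate under a common input. By approximation in $L^1$, this input can be taken piecewise constant.

Let $g_{\mathbf i}(t)$ be the difference of the two systems' $c_{\mathbf i}$ along their trajectories. On each piece it is analytic in $t$, and

$$\dot g_{\mathbf i}=\Big(1-\sum_{j=1}^mu_j\Big)g_{0\mathbf i}+\sum_{j=1}^mu_j\,g_{j\mathbf i}.$$

All $g_{\mathbf i}$ vanish initially, so all their derivatives do, and they vanish on each successive piece. The empty word shows that the trajectories coincide, a contradiction.

*Step 3: control.* Run Step 1 with this $\ell$ and $\gamma\le1/\ell$. Select a system in $\mathcal P$, an initial state and an input bounded by $\bar u$ that meet two requirements. The coefficients must be within $1/\ell$ of the estimates. On $[0,t_1]$, the trajectory must stay in $\mathcal X$ and within $R_0\rho_0e^{-\lambda t}$ of the plan. The true system supplies one such choice.

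Apply the selected input from the end of the experiment until $t_1$. The experiment changes the response by $O(\gamma)$, which is at most $\beta$ for small $\gamma$. By Step 2,

$$\|\xi(t)\|\le R_0\rho_0e^{-\lambda t}+2\beta\le(R_0+\varepsilon)\rho_0e^{-\mu t}\quad\text{on }[0,t_1].$$

Take $\bar\nu\le\min(\beta,\bar\rho)$ small enough for Step 1. Then $\|\hat\xi(t_1)\|\le\rho_1/2+3\beta\le\rho_1$. Start the controller of Theorem 1 at $t_1$ with scale $\rho_1$. ∎

Under the rank condition, no extrapolation is needed.

**Theorem 3.** Let Assumptions 1 and 4 hold. For every $\mu>0$, a deterministic causal controller guarantees $(R,\mu)$ with $R=C(1+\mu)^{r-1}$, where $C$ depends only on $L,m,r$.

*Proof.* Define $\tilde G_j$ as $G_j$, with $A$ in place of $A_\star$. Then $\tilde G_j(0)=\partial_s^jK(0,0)$. Since $A_\star=A+B_\star F$, a representation $G_j=\sum_{i\le j}\tilde G_iE_{ij}$ implies

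$$G_{j+1}=\sum_{i\le j}\big(\tilde G_{i+1}E_{ij}+\tilde G_i\dot E_{ij}\big)-\tilde G_0FG_j .$$

By induction such representations hold for $j<r$, with bounded $E_{ij}$. Thus $\tilde G=[\tilde G_0(0)\ \cdots\ \tilde G_{r-1}(0)]$ has a right inverse of norm at most some $\kappa=\kappa(L,r)$.

Let $\Delta=1/(1+\mu)$, $h=c_0\Delta$ with $c_0\le\frac12$ small, and $\eta=h^{r+1}$. The probe gives $\hat G=\tilde G+O(h)$. Put

$$g=(g_0,\dots,g_{r-1})=-\hat G^\dagger\hat z(0),$$

replacing $g$ by zero if $\|g\|>2\kappa$. Under the hypotheses of Definition 1 and for small $c_0$, no replacement occurs, and $\tilde Gg=-z(0)+O(h)$.

Choose polynomials $\omega_j$ with $\int_0^1\omega_j(\sigma)\sigma^i\,d\sigma=i!\,\delta_{ij}$ for $i,j<r$. Apply

$$a(t)=\sum_{j<r}h^{-j-1}\omega_j(t/h-1)\,g_j\quad\text{on }[h,2h],$$

and $a=0$ afterwards. Expanding $K(0,\cdot)$ at $h$ gives

$$\int_h^{2h}K(0,s)a(s)\,ds=\sum_{j<r}\partial_s^jK(0,h)\,g_j+O(h)=-z(0)+O(h).$$

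The probe contributes $O(h)$, so $z(\Delta)=O(h)$. For small $c_0$ we get $\|\hat z(\Delta)\|\le e^{-1}\le e^{-\mu\Delta}$. Also $\|\hat z\|=O(h^{1-r})$ on $[0,\Delta]$. This is an $(R,\mu)$-rule with the stated $R$, and Lemma 5 applies. ∎

*Remark 3.* The exponent $r-1$ cannot be lowered, even with a known model. This is the peaking phenomenon [18]. For a chain of $r\ge2$ integrators starting at $(1,0,\dots,0)$, the bound $\|x(t)\|\le Re^{-\mu t}$ gives $1=\big|\int_0^\infty\frac{t^{r-2}}{(r-2)!}x_r\,dt\big|\le R\mu^{1-r}$.

### E. Necessity of Quasi-Analyticity

**Theorem 4.** Suppose $(N_k)$ is not quasi-analytic. There is a family of systems with $n=5$, $m=2$, a common constant input matrix and a common feasible plan, with the following properties.

1. The systems satisfy Assumptions 1–3 and have strong CCMs near the plan, all with common constants.
2. For some arbitrarily small initial errors, no deterministic causal controller with unique closed-loop solutions keeps $\|\xi\|<1/8$ for all time on every system. This holds with exact measurements and no input bound.

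*Proof.* By Lemma 3, choose a nonzero $\psi\ge0$ in the class, supported in $[0,\frac14]$. For signs $\sigma_j=\pm1$, $j\in\mathbb Z$, consider

$$\dot\theta=\omega,\qquad\dot\omega=u_1,$$

$$\dot p=p+q\sum_j\sigma_j\psi(\theta-j-\tfrac12),\qquad\dot q=v\sum_j\psi(\theta-j),\qquad\dot v=u_2 .$$

The plan is $(\theta,\omega,p,q,v)=(t,1,0,0,0)$. Assumptions 1 and 3 hold uniformly in the signs.

*Existence of the metrics.* Write the last three equations as $\dot\pi=A_\sigma(\theta)\pi+bu_2$. With $\theta=t$ and known signs, any state can be steered to zero within four time units:

- Bring $v$ to zero by an integer time $j$ between one and two units ahead.
- On $[j,j+\frac14]$, take $v$ proportional to $\psi(t-j)$, so that $q$ reaches the value for which $p(j+\frac34)=0$.
- On $[j+1,j+\frac54]$, return $q$ to zero in the same way.

The inputs are bounded by a uniform multiple of the initial state.

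By [19], the optimal cost matrix $P(t)$ for $\int_t^\infty(\|\pi\|^2+u_2^2)$ is therefore finite and solves

$$\dot P+\langle PA_\sigma\rangle-Pbb^\top P+I=0 .$$

The steering above bounds $P$ uniformly from above. Boundedness of $A_\sigma$ and $b$ bounds it from below, and the equation bounds $\dot P$.

Define $M$ by $z^\top Mz=z_\theta^2+(z_\theta+z_\omega)^2+z_\pi^\top P(\theta)z_\pi$. It does not depend on $\omega$ or $v$, so the second condition in (3) holds. On $\ker B^\top M$ we have $z_\omega=-z_\theta$ and $b^\top Pz_\pi=0$, so

$$z^\top\big(\langle M\tfrac{\partial f}{\partial x}\rangle+\partial_fM\big)z=-\|z\|^2+O(|\omega-1|+\|\pi\|)\,\|z\|^2 .$$

Thus $M$ is a strong CCM on a tube of uniform width. Lemma 2 gives Assumption 2.

*Failure of every controller.* Start at $(0,1,p_0,0,0)$ with any $p_0\in(0,\frac18)$. Suppose a controller keeps $\|\xi\|<\frac18$ for every sign sequence. Then $|\theta-t|<\frac18$. The term containing $\sigma_j$ can act only during $[j+\frac38,j+\frac78]$, and $q$ is constant on that interval.

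By causality and uniqueness, $q(j+\frac38)$ does not depend on $\sigma_i$ for $i\ge j$. We can therefore choose $\sigma_0,\sigma_1,\dots$ successively so that $\sigma_jq(j+\frac38)\ge0$. For this system $\dot p\ge p$ at all times. Hence $p(t)\ge p_0e^t$, a contradiction. ∎

### F. Discussions

Theorems 1 and 4 together show that Assumptions 1–3 suffice for a guarantee without a model if and only if $(N_k)$ is quasi-analytic. In Theorem 4 the controller must set $q$ before it can observe the effect of $q$. Quasi-analyticity makes such later effects predictable, while the rank condition lets the controller act before they matter.

The learned model enters only through the plan. Its values along the plan determine $\nu$, and its derivatives may be arbitrarily wrong.

The results concern what is achievable in continuous time without delay. The input is discontinuous, and the inner gain $1/T$ grows as the error shrinks. In Theorems 1 and 2, $\Gamma$ may be very large and the tolerated noise very small, because extrapolation is ill-conditioned. No efficient implementation of their selection steps is claimed. The rule in Theorem 3 uses only linear combinations of samples and a pseudoinverse.

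## IV. Example

Consider a planar quadrotor, as in [1], written in inertial coordinates:

$$\dot p=v,\qquad\dot v=-g\mathbf 1_2+d(p,v)+\tau\,\mathbf n(\phi),\qquad\dot\phi=\omega,\qquad\dot\omega=\sigma .$$

Here $\mathbf n(\phi)=(-\sin\phi,\cos\phi)$ and $(\tau,\sigma)=Eu$. The unknown invertible matrix $E$ contains the mass, inertia and rotor gains. The unknown aerodynamic acceleration $d$ may point in any direction, so it is generally unmatched.

Let $\mathcal DX=\dot X-A_\star X$. The thrust and torque directions are $X=(0,\mathbf n,0,0)$ and $Y=(0,0,0,1)$. Direct differentiation gives

$$\mathcal DX=(-\mathbf n,*,0,0),\qquad\mathcal DY=(0,0,-1,0),$$

$$\mathcal D^2Y=(0,\tau^\star\mathbf n',0,0),\qquad\mathcal D^3Y=(-\tau^\star\mathbf n',*,0,0).$$

These six vectors have determinant $\pm(\tau^\star)^2$, whatever $d$ is.

Assumptions 1 and 4 therefore hold with $r=4$ under three conditions. The thrust $\tau^\star$ stays away from zero, $E$ and $E^{-1}$ have known bounds, and $d$ and the first five derivatives of $d$ and $x^\star$ have known bounds. Theorem 3 then gives (4) at any prescribed rate. The plan must be nearly feasible, but neither $d$ nor its Jacobian needs to be small.

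## V. Conclusions

This paper shows that guaranteed exponential tracking of a nearly feasible plan does not require matched uncertainty. If the linearization is stabilizable and quasi-analytic, a controller that knows only bounds locally recovers the known-model overshoot and rate, with finite gain from noise and infeasibility. No other Denjoy–Carleman class admits this conclusion. Under finite smoothness, a uniform rank condition gives a local guarantee at every rate.

The smallest noise gain compatible with overshoot $R_0+\varepsilon$, and the effect of input delay, remain open.
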